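\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Optimal Rates of Pure Disjoint $(r,\delta)$-Quantum Locally
Recoverable Codes and a Gap to Stabilizer Codes at $\delta=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal rate of pure disjoint $(r,\delta)$-quantum locally
recoverable codes (qLRCs) when the qudit dimension $q$, the block size
$N=r+\delta-1$, and the designed distance $d\ge\delta$ are fixed and the
number of blocks grows. It equals $h/N$, where $h$ is the largest entropy of
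a $(d-1)$-uniform state on $N$ qudits whose support corrects $\delta-1$
erasures. Such states exist only if $d\le r+1$. In that range, the rate allowed
by the Singleton-like and linear-programming bounds of Stylianou and Boche is
attained exactly when a pure quantum MDS code of length $N$ and distance
$\delta$ exists. For $\delta=3$, a fixed prime power $q$, and $N\to\infty$, we
show that the optimal rate is $1-(\log_q((q^2-1)N)+o(1))/N$ for
$d\le(1-q^{-2})N-\sqrt N\ln N$, and that no such code exists for
$d>(1-q^{-2})N+q^{-2}$. Up to the $o(1)$ term, no $(r,3)$-qLRC has a higher
rate, even if it is impure and its recovery sets overlap. For a set of
localities $r$ of density one, our codes have a higher rate than every
stabilizer $(r,3)$-qLRC.
\end{abstract}

\section{Introduction}

A quantum locally recoverable code (qLRC) repairs a few erasures without
touching most of the system. In an $(r,\delta)$-qLRC, each qudit lies in a set
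of at most $N=r+\delta-1$ qudits inside which any $\delta-1$ erasures can be
corrected.

Golowich and Guruswami~\cite{GG} introduced single-erasure qLRCs, and Galindo
\emph{et al.}~\cite{GHMM} extended the notion to general $\delta$. Guruswami
\emph{et al.}~\cite{GKT} proved a Singleton-like bound for disjoint recovery
sets. Stylianou and Boche~\cite{SB} then used blockwise weight enumerators to
obtain Singleton-like and linear-programming (LP) bounds for pure disjoint
codes that need not be stabilizer codes. Ma and Shi~\cite{MS} extended these
to overlapping sets, and Kumar and Bandi~\cite{KB} gave alphabet-dependent
bounds for pure codes from the Hermitian construction. At fixed distance and
growing length, the explicit bounds in~\cite{GKT,SB,MS,KB} all allow the rate
$1-2(\delta-1)/N$. We ask when this rate is attainable, what replaces it when
it is not, and whether non-stabilizer codes are needed.

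Without locality, non-stabilizer codes can be larger than stabilizer codes.
The first example was the $((5,6,2))_2$ code of Rains \emph{et
al.}~\cite{RHSS}. The closest work to our construction is that of Grassl
\emph{et al.}~\cite{GSSSZ}, whose distance-three codes beat stabilizer codes
and approach the Hamming bound along special sequences of lengths. Classical
codes approaching that bound at all lengths are due to Kabatiansky and
Panchenko~\cite{KP}. Purity asks more of a local code: it must support a state
that is maximally mixed on every $d-1$ qudits.

In this paper, we show that this condition determines the optimal rate
(Theorem~\ref{thm:rate}) and restricts the distance
(Theorem~\ref{thm:range}). For $\delta=3$, a fixed prime power $q$, and large
$N$, we construct nearly perfect local codes that meet the condition for
almost the whole range of $d$ (Theorem~\ref{thm:constr}). We then prove an
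asymptotically matching bound for all $(r,3)$-qLRCs and a stronger one for
stabilizer codes (Theorem~\ref{thm:conv}). It follows that stabilizer codes
miss the optimal rate for almost all $r$ (Corollary~\ref{cor:main}).

\section{Preliminaries}

Let $\mathcal Q\subseteq(\mathbb C^q)^{\otimes n}$ be a code of dimension $K$
with projector $P$. Both $\log$ and the von Neumann entropy $S$ are taken to
base $q$. We write $k=\log K$ and call $k/n$ the rate. Throughout,
\[
\theta:=1-q^{-2},\quad \kappa:=r-\delta+1,\quad
\Lambda:=\log\bigl((q^2-1)N\bigr).
\]
We use the Weyl operators $E_u$, where $u\in(\F_q^2)^n$ if $q$ is a prime
power and $u\in(\mathbb Z_q^2)^n$ otherwise. They form an orthogonal basis of
unitaries with $E_0=\mathbb I$ and $E_uE_v\propto E_{u+v}$. The weight
$\wt(u)$ is the number of $i$ with $u_i\ne0$.

\begin{definition}[$(r,\delta)$-qLRC~\cite{GHMM,SB}]
A code is an \emph{$(r,\delta)$-qLRC} if each qudit belongs to a recovery set
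$R$ with $|R|\le N$ such that any erasure of at most $\delta-1$ qudits of $R$
can be corrected by a channel supported on $R$. It is \emph{disjoint} if the
recovery sets partition the qudits into $s$ blocks of size $N$.
\end{definition}

\begin{definition}[Purity with designed distance $d$]
A code is \emph{$d$-pure} if $PE_uP=0$ whenever $1\le\wt(u)<d$.
\end{definition}

A pure code of minimum distance $d$ is $d$-pure, and a $d$-pure code has
minimum distance at least $d$. We always assume $d\ge\delta\ge2$.
Section~\ref{sec:exact} treats the exact minimum distance.

\subsection{Local recovery and entropy}

Let $P_R$ project onto the support of $\Tr_{R^c}P$. By the local
Knill--Laflamme (KL) condition \cite[Thm.~1]{SB}, \cite[Lem.~9]{MS}, a set
$R$ with $|R|\le N$ is a recovery set if and only if
\begin{equation}
P_RE_uP_R\in\mathbb C P_R\quad\text{for all $u$ on $R$ with }\wt(u)<\delta.
\label{eq:KL}
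\end{equation}
If the support of a state on $R$ corrects the erasure of $I\subseteq R$, then
$I$ is uncorrelated with a purifying reference \cite[Lem.~4]{MS}. Hence
\begin{equation}
S(R)=S(R\setminus I)-S(I). \label{eq:ent}
\end{equation}

\begin{remark}
The blockwise purity of~\cite{SB} requires $\Tr(E_uP)=0$ for each $u\ne0$
whose block weights of size at least $\delta$ sum to less than $d$. For a
disjoint code of minimum distance $d$, this clearly implies $d$-purity. The
converse also holds. Such a $u$ either has weight less than $d$, or has weight
in $[1,\delta-1]$ on some block, where $d$-purity makes the scalar
in~\eqref{eq:KL} zero.
\end{remark}

\section{Optimal Rate of Pure Disjoint qLRCs}

In this section, we reduce the optimal rate to a problem on one block. Here
$q\ge2$ is any integer.

\begin{definition}[Admissible state]
A density operator $\rho$ on $N$ qudits is \emph{admissible} if
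\begin{align}
\rho E_u\rho&=0 &&\text{for }1\le\wt(u)<\delta, \label{eq:a1}\\
\Tr(\rho E_u)&=0 &&\text{for }1\le\wt(u)<d. \label{eq:a2}
\end{align}
The admissible states form a compact set. If it is nonempty, let
$h=h_q(N,\delta,d)$ be the maximum of $S(\rho)$ over it.
\end{definition}

Condition~\eqref{eq:a2} says that $\rho$ is $(d-1)$-uniform: its marginals on
fewer than $d$ qudits are maximally mixed. We call a state \emph{flat} if it
is proportional to a projector. Marginals of stabilizer codes are flat, but
those of general codes need not be.

\subsection{The entropy formula}

We first realize any state exactly as the marginal of a code. Cancelling
diagonal matrix elements by weighting the words of a classical code is an idea
of Knill, Laflamme, and Viola~\cite{KLV}. Here we also prescribe the common
value of those elements.

\begin{lemma}\label{lem:marg}
Fix a state $\rho$ and an integer $t\ge1$. For large $s$, there is a subspace
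of $(\supp\rho)^{\otimes s}$ with projector $P$ and
$\log\Tr P\ge sS(\rho)-O(\sqrt{s\ln s})$ such that
\[
PEP=\Tr(\rho^{\otimes s}E)\,P
\]
for every operator $E$ acting on at most $t$ factors. If $\rho$ is flat, the
error term is $O(\ln s)$.
\end{lemma}

\begin{proof}
Write $\rho=\sum_{x=1}^a\pi(x)|x\rangle\langle x|$ with all $\pi(x)>0$. The
case $a=1$ is trivial, so assume $S(\rho)>0$. Let $\mathcal F$ be the span of
the functions on $[a]^s$ that depend on at most $t$ coordinates. It has a real
orthonormal product basis $\phi_1=1,\phi_2,\dots,\phi_L$ in
$L^2(\pi^{\otimes s})$, with $L\le(as)^t$ and
$|\phi_j|\le B:=(\min\pi)^{-t/2}$.

\emph{Exact weights.} Draw a batch $x_1,\dots,x_M$ independently from
$\pi^{\otimes s}$, where $M=\lceil40B^4L^3\rceil$, and set
$G_{ij}=M^{-1}\sum_m\phi_i(x_m)\phi_j(x_m)$. In the Frobenius norm,
$\mathbb E\|G-\mathbb I\|^2\le L^2B^2/M$. Thus, with probability at least
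$9/10$,
\begin{equation}
\|G-\mathbb I\|<1/(2B\sqrt L). \label{eq:gram}
\end{equation}
In that case $c=G^{-1}e_1$ satisfies $\|c-e_1\|<1/(B\sqrt L)$. By
Cauchy--Schwarz, the weights $w_m=M^{-1}\sum_jc_j\phi_j(x_m)$ are positive.
Moreover, $\sum_mw_m\phi_i(x_m)=(Gc)_i=\mathbb E\phi_i$. Hence $w$ is a
probability distribution that gives every $f\in\mathcal F$ the same mean as
$\pi^{\otimes s}$ does.

\emph{Separated batches.} Call $x$ typical if
$\pi^{\otimes s}(x)\le q^{-sS(\rho)+\xi}$. By Hoeffding's inequality, for some
$\xi=O(\sqrt{s\ln s})$ a whole batch is typical with probability at least
$9/10$. If $\rho$ is flat, take $\xi=0$. A sample lies within Hamming distance
$t$ of a given typical word with probability at most
$\zeta:=(as)^tB^2q^{-sS(\rho)+\xi}$.

Choose batches successively, requiring that each is typical and
satisfies~\eqref{eq:gram}, and that all chosen words have pairwise distance
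greater than $t$. After $j$ choices, a fresh batch fails with probability at
most $1/5+(j+1)M^2\zeta$. We therefore obtain at least
$\lfloor1/(2M^2\zeta)\rfloor$ batches.

Assign to each batch the vector $\sum_m\sqrt{w_m}|x_m\rangle$. These vectors
are orthonormal. For distinct chosen words, $\langle x|E|x'\rangle=0$. The
function $x\mapsto\langle x|E|x\rangle$ lies in $\mathcal F$ and has mean
$\Tr(\rho^{\otimes s}E)$. Since $M$ is polynomial in $s$, the span of the
vectors has the stated properties.
\end{proof}

Let $K(s)$ be the largest dimension of a $d$-pure disjoint $(r,\delta)$-qLRC
with $s$ blocks, or $0$ if there is none.

\begin{theorem}[Optimal rate]\label{thm:rate}
Fix $q,r,\delta,d$. If no admissible state exists, then $K(s)=0$ for all $s$.
Otherwise, for large $s$,
\[
sh-O(\sqrt{s\ln s})\le\log K(s)\le sh,
\]
and the upper bound holds for every $s$. The error term is $O(\ln s)$ if a
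flat state attains $h$.
\end{theorem}

\begin{proof}
Let $\rho_\ell$ be the marginal of $P/K$ on block $\ell$ of such a code.
Purity gives~\eqref{eq:a2}. The scalar in~\eqref{eq:KL} equals
$\Tr(\rho_\ell E_u)$, so~\eqref{eq:a1} follows. By subadditivity,
$k\le\sum_\ell S(\rho_\ell)\le sh$.

Conversely, apply Lemma~\ref{lem:marg} with $t=d-1$ to a maximizer $\rho$.
Every local support lies in $\supp\rho$, so~\eqref{eq:a1}
gives~\eqref{eq:KL}. If $1\le\wt(u)<d$, then $E_u$ acts on at most $t$ blocks,
and $\Tr(\rho^{\otimes s}E_u)=0$ by~\eqref{eq:a2}. Hence the code is $d$-pure.
\end{proof}

\subsection{The range of the distance}

\begin{theorem}[Existence of admissible states]\label{thm:range}
The following statements hold.
\begin{enumerate}
\item If an admissible state exists, then $d\le r+1$ and $h\le\kappa$. For
$d\le r+1$, one of entropy $\kappa$ exists if and only if there is a pure
quantum MDS code, that is, a $\delta$-pure code of length $N$ and dimension
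$q^\kappa$.
\item If $\delta\ge3$ and an admissible state exists, then
$d\le\theta N+q^{-2}$.
\item Fix $\delta$ and a prime power $q$. For large $N$ and
$d\le\theta N-\sqrt N\ln N$, admissible states exist and
$h\ge N-(\delta-1)\log N-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By~\eqref{eq:ent} and~\eqref{eq:a2}, $S(\rho)=S(I^c)-|I|$ whenever
$|I|<\delta$. Taking $|I|=\delta-1$ gives $S(\rho)\le\kappa$, with equality if
and only if $\rho$ is $r$-uniform. If $d\ge r+2$, then $|I|=\delta-2$ gives
$S(\rho)=\kappa+2$, a contradiction.

The same computation applies to the flat state on any $\delta$-pure code of
length $N$. Such a code thus has dimension at most $q^\kappa$, and at equality
its flat state is admissible for every $d\le r+1$. Conversely, if
$S(\rho)=\kappa$, then $\supp\rho$ is $\delta$-pure and has dimension at least
$q^\kappa$.

2) Put $c_u=|\Tr(\rho E_u)|^2$ and $M=\sum_uc_u=q^N\Tr\rho^2$. The $q^2$
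conjugates of $\rho$ by Weyl operators on qudit $i$ have orthogonal supports.
Their average is the part of the Weyl expansion of $\rho$ with $u_i=0$. Hence
$\sum_{u:u_i=0}c_u=M/q^2$, and
\[
\theta NM=\sum_u\wt(u)c_u\ge d(M-1).
\]
The spaces $E_u\supp\rho$ with $\wt(u)\le1$ are mutually orthogonal, so
$M\ge q^N/\operatorname{rank}\rho\ge1+(q^2-1)N$. The claim follows.

3) Choose a uniformly random isotropic subspace $W\subseteq\F_q^{2N}$ of
dimension $\mu=\lceil(\delta-1)\log(q^2N)\rceil+2$. A fixed $u\ne0$ lies in
$W^\perp$ with probability at most $q^{-\mu}$, and in $W$ with probability at
most $q^{\mu-2N}$. At most $(q^2N)^{\delta-1}$ vectors have weight below
$\delta$. By Hoeffding's inequality, at most $q^{2N}\exp(-2\ln^2N)$ have
weight below $d$. By the union bound, the flat state on a stabilizer code of
$W$ is admissible with probability at least $3/4-o(1)$. Its entropy is
$N-\mu$.
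\end{proof}

We can now compare with the known bounds. Since $d\le r+1\le N$, the explicit
LP bound of~\cite{SB} reads
\begin{equation}
K\le q^{s\kappa-2(d-\delta)} \label{eq:SB}
\end{equation}
wherever pure disjoint codes exist. In this range it coincides with the bound
of~\cite{GKT}, which does not assume purity. For $d$-pure codes with
$d\le r+1$, Theorems~\ref{thm:rate} and~\ref{thm:range} give a dichotomy. If a
pure quantum MDS local code exists, then~\eqref{eq:SB} can be improved by at
most a factor polynomial in $s$. Otherwise it can be improved by a factor
exponential in $s$.

\section{Construction of Pure Disjoint $(r,3)$-qLRCs}

Here $q$ is a prime power and $\delta=3$. We halve the redundancy per block
obtained in Theorem~\ref{thm:range}, part~3.

\subsection{Nearly perfect uniform local codes}

We use union stabilizer codes~\cite{GR}, described by their syndromes.

\begin{lemma}\label{lem:union}
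Let $V$ be a finite $\F_q$-space, let $\emptyset\ne C\subseteq V$, and let
$\sigma_1,\dots,\sigma_N:\F_q^2\to V$ be linear. Suppose that
\begin{enumerate}
\item[(a)] $\sum_i\sigma_i(1,0)\wedge\sigma_i(0,1)=0$;
\item[(b)] the sets $C$ and $C+\sigma_i(x)$, for $i\in[N]$ and $x\ne0$, are
pairwise disjoint;
\item[(c)] for each nonzero $\lambda\in V^*$, we have
$\lambda\circ\sigma_i\ne0$ for at least $D\ge3$ indices $i$.
\end{enumerate}
Then a flat state of rank $q^N|C|/|V|$ is admissible for $\delta=3$ and $d=D$.
\end{lemma}

\begin{proof}
Put $\sigma(u)=\sum_i\sigma_i(u_i)$. Define $g_\lambda$ by
$\langle g_\lambda,u\rangle=\lambda(\sigma(u))$ for all $u$, using the
symplectic form. By (c), $\wt(g_\lambda)\ge D$ for $\lambda\ne0$. Up to sign,
$\langle g_\lambda,g_{\lambda'}\rangle$ is the value of
$\lambda\wedge\lambda'$ on the sum in (a). Thus the $g_\lambda$ form an
isotropic space of size $|V|$. The joint eigenspaces of the $E_{g_\lambda}$
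have dimension $q^N/|V|$ and can be labeled $\mathcal V_v$, $v\in V$, so that
$E_u\mathcal V_v=\mathcal V_{v+\sigma(u)}$.

Take the flat state on $\bigoplus_{v\in C}\mathcal V_v$. It is a linear
combination of the $E_{g_\lambda}$, which gives~\eqref{eq:a2}. By (b),
$C+\sigma(u)$ misses $C$ when $\wt(u)\in\{1,2\}$, which gives~\eqref{eq:a1}.
\end{proof}

\begin{theorem}[Nearly perfect admissible states]\label{thm:constr}
Fix a prime power $q$ and $0<\eta<1/3$. For every sufficiently large $N$,
there is a flat state of rank at least
\[
(1-3\eta)\,\frac{q^N}{(q^2-1)N}
\]
that is admissible for $\delta=3$ and all
$d\le\theta N-O_{q,\eta}(\sqrt{N\ln N})$.
\end{theorem}

The syndrome will have three components. The first uses a Hamming code over a
slightly larger prime alphabet, as in~\cite{KP,GSSSZ}. The second forms a
product in the manner of Mollard~\cite{Mol}, and we choose its shifts at
random to obtain (c). The third ensures commutation, as in Gottesman's
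codes~\cite{Got}.

\begin{proof}
\emph{Parameters.} By the prime number theorem, there are a power $Q$ of $q^2$
and a prime $\ell>Q$ with $Q-1\ge(1-\eta)\ell$. As $\log\ell$ is irrational,
its multiples are dense modulo $2$. Hence there is a constant $J$ such that
every large $N$ admits integers $2\le j\le J$ and $m$ for which
$T:=\ell^jq^{2m+3}$ satisfies
\begin{equation}
(1-3\eta)T\le(q^2-1)N\le(1-2\eta)T. \label{eq:T}
\end{equation}
Let $g=(\ell^j-1)/(\ell-1)$. Embed $\F_Q$ into $\F_\ell$ as a set. The
$\ell^j$ cosets of the $\ell$-ary Hamming code of length $g$ partition
$\F_Q^g$. So some $C_0\subseteq\F_Q^g$ has distance at least $3$ and size at
least $Q^g/\ell^j$. Let $Z$ be the set of weight-one vectors of $\F_Q^g$. Then
$|Z|=g(Q-1)\ge(1-\eta)\ell^j$. Write
\[
N=bq^3|Z|+n_0,\qquad 5\le n_0<5+q^3|Z|.
\]
Note that $g$, $|Z|$, and $n_0$ are bounded, while $q^{2m}=\Theta(N)$.

\emph{Syndromes.} Identify $\F_q^2$ with $\F_{q^2}\subseteq\F_Q$, and fix an
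$\F_q$-linear injection $\iota:\F_{q^2}\to\F_{q^3}$. Let $U=\F_{q^2}^m$, and
let $U_0$ be the $\F_{q^2}$-span of $n_0$ independent vectors $v_i$,
$i\in\mathbb Z_{n_0}$. For large $N$, \eqref{eq:T} gives
\[
b\le\frac{1-2\eta}{1-\eta}\cdot\frac{q^{2m}}{q^2-1}
\le\frac{q^{2m}-q^{2n_0}}{q^2-1}.
\]
The right side counts the one-dimensional $\F_{q^2}$-subspaces of $U$ not
contained in $U_0$. Sample $b$ of them uniformly without replacement, with
generators $\beta_1,\dots,\beta_b$. Choose $y_1,\dots,y_b\in\F_Q^g$ uniformly
and independently. Set
\[
V=\F_Q^g\oplus U\oplus\F_{q^3},\qquad C=C_0\times\{0\}\times\{0\}.
\]
The \emph{main} qudits are indexed by
$(t,z,\gamma)\in[b]\times Z\times\F_{q^3}$ and the others by
$i\in\mathbb Z_{n_0}$. Define
\begin{align*}
\sigma_{t,z,\gamma}(x)&=\bigl(x(y_t+z),\ x\beta_t,\ \gamma\,\iota(x)\bigr),\\
\sigma_i(x_1,x_2)&=\bigl(0,\ x_1v_i+x_2(v_{i-1}+v_{i+1}),\ 0\bigr).
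\end{align*}
Since $|C|/|V|\ge1/T$, the rank bound will follow from~\eqref{eq:T} and
Lemma~\ref{lem:union}.

\emph{Condition (a).} For fixed $t$ and $z$, the wedge product is a polynomial
of degree at most two in the three $\F_q$-coordinates of $\gamma$. Each
monomial omits a variable, so it sums to zero over $\gamma$. The remaining
qudits contribute $\sum_iv_i\wedge(v_{i-1}+v_{i+1})=0$.

\emph{Condition (b).} We show that the sum of an element of $C$ and the
syndrome of at most one error determines the error. Its second component is
zero exactly when there is no error. If that component lies in
$U_0\setminus\{0\}$, the error is on a qudit $i\in\mathbb Z_{n_0}$. Its
support in the basis $(v_i)$ is then $\{i\}$, $\{i-1,i+1\}$, or
$\{i-1,i,i+1\}$. As $n_0\ge5$, this determines $i$, and then $x$. Otherwise
the component is $x\beta_t$, which determines $t$ and $x$. Subtracting $xy_t$
from the first component leaves $c_0+xz$ with $c_0\in C_0$. Since $xz$ has
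weight one and $C_0$ corrects one error, we recover $z$. The third component
gives $\gamma$.

\emph{Condition (c).} We use the following fact. Let $Y$ be a vector space
over a finite field $F\supseteq\F_q$, let $X\subseteq F$ be an
$\F_q$-subspace, and let $\lambda\ne0$ be an $\F_q$-linear functional on $Y$.
For uniform $y\in Y$, the functional $x\mapsto\lambda(xy)$ is uniform on
$X^*$. Indeed, it depends linearly on $y$, and no $x\ne0$ is annihilated for
all $y$.

Fix $\lambda=(\lambda_1,\lambda_2,\lambda_3)\ne0$ in $V^*$. Let $f_t\in[0,1]$
be the fraction of pairs $(z,\gamma)$ with
$\lambda\circ\sigma_{t,z,\gamma}=0$. The fact applies in each of three cases.
\begin{itemize}
\item If $\lambda_3\ne0$, then $f_t=q^{-2}$ for every $t$.
\item If $\lambda_3=0$ and $\lambda_1\ne0$, then, given the $\beta_t$, the
$f_t$ are independent with mean $q^{-2}$.
\item If $\lambda_1=\lambda_3=0$, then $f_t$ indicates whether $\beta_t$ lies
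in a fixed $\F_{q^2}$-hyperplane. Its mean is at most
$q^{2m-2}/(q^{2m}-q^{2n_0})=q^{-2}+O(1/N)$.
\end{itemize}
Hoeffding's bound $\Pr[\sum_t(f_t-\mathbb Ef_t)\ge a]\le\exp(-2a^2/b)$ holds
both for independent variables and for sampling without
replacement~\cite{Hoe}. Take $a=\sqrt{b\ln|V|}$ and a union bound over the
fewer than $|V|=O(N)$ functionals. For some outcome, every $\lambda\ne0$ has
$\sum_tf_t\le bq^{-2}+O(\sqrt{N\ln N})$. Thus (c) holds with
$D=\theta N-O(\sqrt{N\ln N})$.
\end{proof}

\subsection{Exact minimum distance}\label{sec:exact}

Suppose that one pure disjoint code of minimum distance exactly $d$ exists.
Tensoring it with the codes of Theorem~\ref{thm:rate} gives pure codes of
minimum distance exactly $d$ with the same limiting rate. Such a code exists
when $\delta=3$, $N$ is large, $d\le\theta N-\sqrt N\ln N$, and $3\mid d$.

To see this, take the state $\rho$ of Theorem~\ref{thm:constr}, which is then
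$(d+2)$-uniform. On three main qudits with the same $(t,z)$, the conditions
$\sum x_\gamma=0$ and $\sum\gamma\,\iota(x_\gamma)=0$ are five linear
equations in six unknowns. A nonzero solution has zero syndrome, so it has
weight three by (b) and preserves $\supp\rho$. Take a unit vector $\psi$ in
the subspace given by Lemma~\ref{lem:marg} with $t=2d$, and let $F$ apply this
error to $d/3$ blocks. If $\wt(u)<d$, then $E_uF$ is, up to a phase, a
nonidentity Weyl operator on at most $2d$ blocks, with weight at most $d+2$ in
each. Hence $\langle\psi|E_uF|\psi\rangle=0$. As
$F^\dagger E_uF\propto E_u$, the span of $\psi$ and $F\psi$ is $d$-pure. It
does not detect $F$, which has weight $d$.

\section{Bounds for General and Stabilizer qLRCs}

In this section, we drop both purity and disjointness. Entropies refer to
$P/K$. Choose recovery sets $R_1,R_2,\dots$ covering $[n]$ such that each
$B_j:=R_j\setminus\bigcup_{i<j}R_i$ is nonempty. Put $A_j:=R_j\setminus B_j$
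and $\Delta_j:=|B_j|-S(B_j|A_j)$. The chain rule and strong subadditivity give
$k\le\sum_jS(B_j|A_j)$, so
\begin{equation}
1-k/n\ge\min_j\,\Delta_j/|B_j|. \label{eq:chain}
\end{equation}
We need a Hamming bound for $\Delta_j$ that allows degenerate errors. We fix
$j$, drop it from the notation, and put $m=|B|$.

\begin{lemma}\label{lem:ham}
Let $\delta=3$ and $L=(q^2-1)m$. Then $\Delta\ge1$, and for a constant $C_q$
depending only on $q$,
\[
\Delta\ge\log L-\log\bigl(1+C_q\Delta^2/L\bigr).
\]
\end{lemma}

\begin{proof}
For $i\in B$, \eqref{eq:ent} gives
\begin{equation}
S(B|A)=S(B\setminus\{i\}\,|\,A)-S(i)\le m-1, \label{eq:one}
\end{equation}
so $\Delta\ge1$. Let $\omega$ be the marginal on $R$, and let $F_1,\dots,F_L$
be the weight-one Weyl operators on $B$. Set
\[
\Gamma_{ab}=\tfrac1L\Tr(\omega F_a^\dagger F_b),\quad
T=\tfrac1{\sqrt L}\bigl(F_1\sqrt\omega,\dots,F_L\sqrt\omega\bigr).
\]
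By~\eqref{eq:KL}, $T^\dagger T=\Gamma\otimes\omega$. So the state $TT^\dagger$
has entropy $S(\Gamma)+S(R)$. It has the same marginal on $A$ as $\omega$, so
this entropy is at most $S(A)+m$. Therefore
\begin{equation}
\Delta\ge S(\Gamma)\ge-\log\Tr\Gamma^2\ge-\log\frac{L+q^2W}{L^2}.
\label{eq:gamma}
\end{equation}
Here $W=\sum_u|\Tr(\omega E_u)|^2$, summed over the $u$ on $B$ of weight one
or two, and we used that each such $u$ arises from at most $q^2$ pairs
$(a,b)$.

It remains to bound $W$, and we may assume $W>0$. Summing over the same $u$,
let $H=\sum_ua_uE_u$ with $a_u=W^{-1/2}\Tr(\omega E_u^\dagger)$. Then $H$ is
Hermitian and $\Tr(\omega H)=\sqrt W$. For the normalized trace $\tau$ on $B$,
\[
\tau(H^{2l})\le\sum_{u^{(1)}+\dots+u^{(2l)}=0}\ \prod_i|a_{u^{(i)}}|
=\mathbb Ef^{2l},
\]
where $f=\sum_u|a_u|\chi_u$ and $\chi_u$ is the additive character indexed by
$u$. The function $f$ is real, has $\mathbb Ef^2=1$, and has degree at most
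two in $m$ independent uniform variables with $q^2$ values each. For such
functions, hypercontractivity gives $\|f\|_{2l}\le(2l-1)q^2$
\cite[Thm.~10.21]{OD}. With $c=1/(6q^2)$ and $(2l)!\ge(2l/3)^{2l}$, we obtain
\[
\tau(\exp(cH))\le2\tau(\cosh(cH))\le2\sum_{l\ge0}4^{-l}<3.
\]
The Gibbs variational principle and $S(B|A)\le S(B)$ now yield
\[
c\sqrt W\le(m-S(B))\ln q+\ln3\le\Delta\ln(3q).
\]
Substituting this into~\eqref{eq:gamma} proves the lemma.
\end{proof}

\begin{theorem}[Rate bounds for $(r,3)$-qLRCs]\label{thm:conv}
Fix $q\ge2$.
\begin{enumerate}
\item Every $(r,3)$-qLRC satisfies $k/n\le1-(\Lambda-o(1))/N$, where the
$o(1)$ term depends only on $q$ and $N$ and vanishes as $N\to\infty$.
\item Let $q=p^\nu$ with $p$ prime, and fix $0<\epsilon<1$. If $N$ is large
and the fractional part of $\nu\Lambda$ is at least $\epsilon$, then every
stabilizer $(r,3)$-qLRC satisfies
\[
k/n\le1-\lceil\nu\Lambda\rceil/(\nu N).
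\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:chain}, it suffices to bound $\Delta/m$ for large $N$. If
$m\le\sqrt N$ or $\Delta\ge\Lambda+1$, then $\Delta/m\ge(\Lambda+1)/N$, which
is enough for both parts. Otherwise Lemma~\ref{lem:ham} gives
\begin{equation}
\Delta\ge\Lambda+\log(m/N)-\xi, \label{eq:mono}
\end{equation}
where $\xi=O(\Lambda^2/\sqrt N)$ does not depend on $m$. The right side
divided by $m$ is decreasing on $[\sqrt N,N]$. Hence
$\Delta/m\ge(\Lambda-\xi)/N$, proving 1).

For a stabilizer code, all marginals are flat and their ranks are powers of
$p$, so $\nu\Delta$ is an integer. If $\nu\Delta\ge\lceil\nu\Lambda\rceil$, we
are done. Otherwise $\Delta\le\Lambda-\epsilon/\nu$, and~\eqref{eq:mono}
forces $m\le\alpha N$ with $\alpha=p^{-\epsilon/2}<1$. The same monotonicity
gives $\Delta/m\ge(\Lambda-1)/(\alpha N)\ge(\Lambda+1)/N$.
\end{proof}

\begin{corollary}\label{cor:main}
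Fix a prime power $q$. As $N\to\infty$, uniformly for
$3\le d\le\theta N-\sqrt N\ln N$, the optimal limiting rate of $d$-pure
disjoint $(r,3)$-qLRCs is
\[
1-\frac{\log\bigl((q^2-1)N\bigr)+o(1)}{N}.
\]
For $r$ in a set of natural density one and all these $d$, it strictly exceeds
the supremum of the rates of all stabilizer $(r,3)$-qLRCs. If $3\mid d$, the
codes can be chosen pure with minimum distance exactly $d$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:rate}, \ref{thm:constr}, and~\ref{thm:conv}, and let
$\eta\to0$. For fixed $\epsilon$, the gap to stabilizer codes is at least
$(\epsilon/\nu-o(1))/N$ when the fractional part of $\nu\Lambda$ lies in
$[\epsilon,1-\epsilon]$. For the other $N$, the number $(q^2-1)N$ is within a
factor $p^\epsilon$ of a power of $p$. These $N$ have upper density
$O(\epsilon)$, and $\epsilon$ is arbitrary. The last claim was shown in
Section~\ref{sec:exact}.
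\end{proof}

Thus the four redundant qudits per block allowed by~\eqref{eq:SB} must be
replaced by $\Lambda+o(1)$, and no more are needed. Purity costs only $o(1)$
qudits per block until $d$ is within $\sqrt N\ln N+1$ of the point where it
becomes impossible.

\begin{remark}
The gap persists for impure codes of linear distance. Group a large fixed
number of local codes, store as many qubits as fit in each group, and encode
all these qubits in a code of rate close to one and positive relative
distance~\cite{CS}. Each erased qudit affects a bounded number of outer
qubits, and the loss in rate is arbitrarily small.
\end{remark}

The same tools settle one small case exactly.

\begin{corollary}
For $q=2$, the supremum of the rates of all $(4,2)$-qLRCs is
$\frac15\log_26\approx0.517$, and $4$-pure disjoint codes approach it. Every
stabilizer $(4,2)$-qLRC has rate at most $1/2$.
\end{corollary}

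\begin{proof}
Equation~\eqref{eq:one} also holds for $\delta=2$, so $\Delta\ge1$. If
$m\ge2$, choose distinct $i,i'\in B$ with $S(i)\ge S(i')$. Then
$S(B|A)\le S(i')+m-2-S(i)$, so $\Delta\ge2$. Hence $\Delta/m\ge1/2$ for
$m\le4$. If $m=5$, then $A$ is empty and the local support is a five-qubit
code correcting one erasure. Its dimension is at most
$6$~\cite[Thm.~2]{Rai}. So $\Delta\ge5-\log_26$, and $\Delta\ge3$ for
stabilizer codes. Both upper bounds follow from~\eqref{eq:chain}. The
projector of the pure $((5,6,2))_2$ code~\cite{RHSS} involves only weights
$0$, $4$, and $5$. Its flat state is therefore admissible for $d=4$, and
Theorem~\ref{thm:rate} applies.
\end{proof}

For these parameters, \eqref{eq:SB} allows the rate $3/5$.

\section{Conclusion}

We expressed the optimal limiting rate of $d$-pure disjoint
$(r,\delta)$-qLRCs as a maximum entropy on one block, and determined when the
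Singleton-like rate is attained. For $\delta=3$, fixed prime-power $q$, and
large locality, we evaluated the optimum to within $o(1)$ qudits per block
over nearly the whole range of $d$. Stabilizer codes miss it for almost all
$r$. It remains open to find the corresponding asymptotics for $\delta\ge4$,
and to decide whether the maximum entropy is always attained by a flat state.

\end{document}
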